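\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}

\title{PIR over Hypergraphs: A Constant-Factor Reduction\\ of the Linear Capacity to Stars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) from non-colluding servers that replicate files according to an arbitrary hypergraph. For linear schemes over any finite field, we show that the optimal download cost is within a factor $10$ of the optimum of a problem with no privacy requirement, which imposes one repair condition on the star of each server. The ratio tends to $1$ whenever the fractional cover number $\tau$ is negligible compared with the cost.

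We also obtain explicit results that hold for all schemes, linear or not. If any two servers share at most one file, then the reciprocal of the capacity is within $6\tau$, and also within a factor $7$, of the value of a second-order cone program. For each fixed $r$, we determine the order of the capacity of every complete $r$-partite hypergraph, and show that the full $r$-uniform star on $N$ servers has capacity $\Theta(N^{-1+1/r})$. Finally, we show that large girth raises the capacity of the cone over a graph. This gives $3$-uniform systems with the same degree and codegree distributions whose capacities differ by a power of $N$.
\end{abstract}

\section{Introduction}

A private information retrieval (PIR) scheme~\cite{CGKS} lets a user download a file from several non-communicating servers so that no single server can tell which file was requested. For long files the main cost is the download, and the best possible ratio of file size to download is called the capacity. Sun and Jafar~\cite{SJ} determined it when every server holds every file.

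Large systems keep only a few copies of each file. Their layout is a hypergraph $\cH$ with a vertex for each server and an edge for each file. Raviv, Tamo and Yaakobi~\cite{RTY} introduced PIR in this model, concentrating on \emph{linear hypergraphs}, in which two servers share at most one file. We write $\mathscr{C}(\cH)$ for the capacity and $D(\cH)=1/\mathscr{C}(\cH)$ for the optimal download cost.

Most later work concerns graphs. Sadeh, Gu and Tamo~\cite{SGT} bounded $D$ from below in two ways: by the fractional cover number $\tau$, following~\cite{RTY}, and by a system of inequalities, one for the star of each server. They deduced that the star on $N$ servers has $D=\Theta(\sqrt N)$, although $\tau=1$. Exact values are known for cycles~\cite{BU}, paths~\cite{KMMTU} and the star with four files~\cite{YJ}. Improved bounds for stars, complete graphs and complete bipartite graphs appear in~\cite{GWXZ,KMMTU,SK}. For hypergraphs, the limit in which every storage set carries infinitely many files was studied by Jia and Jafar~\cite{JJafar} and settled by Jia and Jia~\cite{JJia}. That limit can be far from the cost of a given system: for the star it is linear in $N$. Extending the theory to hypergraphs is posed as an open question in~\cite{SGT}, and again in~\cite{GWXZ}.

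In this work we show that, for linear schemes, examining one star at a time gives the right order for every hypergraph. In a \emph{repair scheme} for the star of a server $a$, this server sends a fixed message, and all the other servers are told which file is wanted. Let $\Lambda_\F(\cH)$ be the least total of a download budget under which every star, taken separately, has a linear repair scheme over the field $\F$. We prove that the optimal cost $D_\F(\cH)$ of $\F$-linear PIR satisfies
\[
\Lambda_\F\le D_\F\le \Lambda_\F+\sqrt{8\tau\Lambda_\F}+6\tau\le 10\Lambda_\F .
\]
Nothing is assumed about the numbers of copies or the overlaps between servers. There are two obstacles: repair schemes are not private, and a server lying in many stars cannot afford to serve each of them separately. We remove both by having such a server return a single random combination of all its repair messages. The unwanted part is cancelled by a coded caching transmission that does not depend on the requested file.

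The parameter $\Lambda_\F$ is not given by a closed formula, and the reduction is restricted to linear schemes. Our other results, listed in Table~\ref{table}, are explicit and concern the unrestricted capacity. In particular, for all linear hypergraphs we show that $|D-\rho|\le 6\tau$, where $\rho$ is the value of a second-order cone program. Thus, for these systems, a computable expression always gives the order of the capacity, and it is asymptotically exact when $\tau=o(D)$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Hypergraph on $N$ servers & Download cost & Reference\\ \hline\hline
Arbitrary (linear schemes) & $\Lambda_\F\le D_\F\le\Lambda_\F+\sqrt{8\tau\Lambda_\F}+6\tau$ & Theorem~\ref{thm-main}\\ \hline
Linear hypergraph & $|D-\rho|\le6\tau$, \ $\rho/7\le D\le6\rho$ & Theorem~\ref{thm-linear}\\ \hline
$r$-uniform, no repeated edge & $D\le12\,\tau^{1/r}N^{1-1/r}$ & Theorem~\ref{thm-uniform}\\ \hline
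Complete $r$-partite, $n_1\le\dots\le n_r$ & $D=\Theta_r\big(\min\{n_2,(n_1\cdots n_r)^{1/r}\}\big)$ & Theorem~\ref{thm-uniform}\\ \hline
Cone over a graph of girth $>2g$ & $D=O_g\big(N^{(g+1)/(2g+1)}\big)$ & Theorem~\ref{thm-cone}\\ \hline
\end{tabular}
\caption{Main results. The parameters are defined in Section~\ref{sec-model}.}\label{table}
\end{table}

Section~\ref{sec-model} fixes the model, and Section~\ref{sec-upper} proves the upper bounds on the capacity. Section~\ref{sec-general} constructs schemes for general hypergraphs, Section~\ref{sec-linear} for linear hypergraphs, and Section~\ref{sec-uniform} for uniform hypergraphs. Section~\ref{sec-conclusion} lists open questions.

\section{Problem statement and notations}\label{sec-model}

We write $[n]=\{1,\dots,n\}$ and $x(B)=\sum_{v\in B}x_v$. A storage system is a hypergraph $\cH=(V,E)$ with $|V|=N$. Here $E$ is a nonempty finite family of subsets of $V$, each of size at least two, and repetitions are allowed. The file $W_e$ is stored on the servers in $e$. The files are independent and uniform in $\F^L$ for a finite field $\F$, and entropy is normalized so that $H(W_e)=1$. The \emph{star} of a server $a$ is $E(a)=\{e\in E:a\in e\}$.

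To retrieve $W_\theta$, the user draws queries $Q=(Q_v)_{v\in V}$ from a finite set, independently of the files. Server $v$ returns a function $A_v$ of $Q_v$ and its own files. We impose two conditions.

\medskip
\textbf{Reliability:} $W_\theta$ is determined by $\theta$, $Q$ and the answers.

\medskip
\textbf{Privacy:} For each $v$, the distribution of $Q_v$ is the same for all $\theta$.

\medskip
The \emph{load} of $v$ is $x_v=H(A_v\mid Q_v)$, and the \emph{cost} of the scheme is $x(V)$. Let $D(\cH)=1/\mathscr{C}(\cH)$ be the infimum of the costs of all schemes. Using $H(A_v)$ as in~\cite{SGT} gives the same infimum, because one set of queries can be applied to arbitrarily many blocks. A scheme is \emph{$\F$-linear} if, for fixed queries, the answers are linear in the files. The infimum over these schemes is $D_\F(\cH)\ge D(\cH)$. All our constructions are $\F$-linear, for any prescribed $\F$.

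\begin{observation}\label{obs-basic}
A scheme for a family of files gives a scheme for any subfamily, with no larger loads. Schemes for two disjoint families give a scheme for their union, in which the loads add. Both operations can preserve linearity.
\end{observation}

For the first claim, the user draws the discarded files at random and appends them to every query; in a linear scheme they are set to zero instead. For the second, repeat the schemes to reach a common file length and run them independently, requesting a dummy file from the family that does not contain $\theta$.

\begin{definition}
Let $\cF\subseteq E(a)$. A \emph{repair scheme for $(a,\cF)$ with loads at most $x$} consists of a file length $L$ and the following $\F$-linear messages:
\begin{itemize}
\item a message $Z$ of at most $x_aL$ symbols, computed from the files of $\cF$;
\item for every $\theta\in\cF$ and $u\ne a$, a message $S_{u,\theta}$ of at most $x_uL$ symbols, computed from the files of $\cF$ stored on $u$.
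\end{itemize}
For every $\theta\in\cF$, the messages $Z$ and $(S_{u,\theta})_{u\neq a}$ must determine $W_\theta$.
\end{definition}

The decoding map can be taken to be linear. A repair scheme restricts to a subfamily by setting files to zero. With $\sigma(x,e)=\sum_{\{u,v\}\subseteq e,\,u\ne v}x_ux_v$, and with $x$ ranging over $\mathbb{R}_{\ge0}^V$, define
\begin{align*}
\tau(\cH)&=\min\{x(V): x(e)\ge1\text{ for all }e\in E\},\\
\rho(\cH)&=\min\{x(V): \sigma(x,e)\ge1\text{ for all }e\in E\},\\
\Lambda_\F(\cH)&=\inf\{x(V): \text{every }(a,E(a))\text{ has a repair scheme with loads at most }x\}.
\end{align*}
The constraint $\sigma(x,e)\ge1$ is the second-order cone constraint $x(e)\ge(2+\sum_{v\in e}x_v^2)^{1/2}$. Hence $\rho\ge\sqrt2\,\tau$. Restricting a repair scheme to a single file shows that $\Lambda_\F\ge\tau$.

Fix an optimal solution $c$ of the program defining $\tau$. The servers in $V_1=\{a:c_a>1/2\}$ are called \emph{hubs}, and we put $V_0=V\setminus V_1$. For a hub $a$, let $E_a$ be the family of files whose only hub is $a$. Let $E_0$ be the family of files with no hub or with at least two. In both cases removing one server leaves weight at least $1/2$. Since $\sigma(c,e)=\frac12\sum_{v\in e}c_v\,c(e\setminus\{v\})$, we have
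\begin{equation}\label{eq-hubs}
|V_1|\le2\tau,\qquad c(e\setminus\{v\})\ge\tfrac12\quad\text{and}\quad\sigma(2c,e)\ge1\qquad(e\in E_0,\ v\in e).
\end{equation}

\section{Upper bounds for the PIR capacity}\label{sec-upper}

We give three bounds, each stated as a lower bound on the download. Only the first assumes that the scheme is linear.

\subsection{Bounding the linear capacity via repair schemes}

\begin{theorem}\label{thm-conv-repair}
For every hypergraph $\cH$ and finite field $\F$, we have $D_\F(\cH)\ge\Lambda_\F(\cH)$.
\end{theorem}

\begin{proof}
Take a linear scheme with loads $x$ and file length $L$. Then $x_vL$ is the expected rank of the answer of $v$, whichever file is requested. Fix a server $a$ and a large integer $n$. Form long files from blocks of length $L$, allotting $\lfloor n\Pr(Q_a=q)\rfloor$ blocks to each value $q$ of $Q_a$. On these blocks $a$ answers the query $q$. This defines a message $Z$ that does not depend on $\theta$.

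Given $\theta$, distribute the blocks of $q$ among the query tuples $\mathbf q$ whose $a$-th entry is $q$, giving at most $\lceil n\Pr(Q=\mathbf q\mid\theta)\rceil$ blocks to $\mathbf q$. This is possible because, by privacy, these probabilities sum to $\Pr(Q_a=q)$. On each block the other servers answer according to its tuple, so every block of $W_\theta$ is decodable. There are $n-O(1)$ blocks, and server $v$ needs to send at most $nx_vL+O(1)$ symbols. After setting the files outside $E(a)$ to zero, we have a repair scheme for $(a,E(a))$ with loads at most $x_v+o(1)$. The same $x$ works for all $a$.
\end{proof}

\subsection{Bounding the capacity via dense subfamilies}

The next lemma adapts the chain rule argument of~\cite{SGT} to hypergraphs.

\begin{lemma}\label{lem-dense}
Let $x$ be the loads of a PIR scheme, let $a\in V$ and let $B\subseteq V\setminus\{a\}$. If $n$ edges are contained in $B\cup\{a\}$, then $x_a\ge n(1-x(B))$. In particular $D(\cH)\ge\tau(\cH)$.
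\end{lemma}

\begin{proof}
By Observation~\ref{obs-basic}, we may assume that these files $W_1,\dots,W_n$ are the only ones. We have $x_a\ge\sum_iI(A_a;W_i\mid W_{<i},Q_a)$. By privacy, the $i$-th term can be evaluated with $\theta=i$. As the queries are independent of the files, it equals $1-H(W_i\mid A_a,W_{<i},Q)$. The servers outside $B\cup\{a\}$ store nothing, so by reliability this is at least $1-\sum_{u\in B}H(A_u\mid Q)=1-x(B)$. The case $n=1$ gives $x(e)\ge1$ for all $e$.
\end{proof}

\subsection{Bounding the capacity for linear hypergraphs}

\begin{theorem}\label{thm-conv-linear}
Every linear hypergraph satisfies $D(\cH)\ge\rho(\cH)-6\tau(\cH)$.
\end{theorem}

The proof rests on the following lemma, whose method comes from regenerating codes. It follows the rank argument of Prakash and Krishnan~\cite{PK}, with conditional copies~\cite{ZY} in place of intersections of subspaces. Tian~\cite{Tian} used conditional copies to extend the bound of~\cite{PK} to nonlinear codes. We give a full proof in our setting, where the loads are unequal.

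\begin{lemma}\label{lem-star}
Let $x$ be the loads of a PIR scheme. Let $e_1,\dots,e_n\in E(a)$ be such that the sets $e_i\setminus\{a\}$ are pairwise disjoint, and put $t=\sum_ix(e_i\setminus\{a\})$. Then $n\le(t+1)(x_a+2)$.
\end{lemma}

\begin{proof}
Again assume that these files $W_1,\dots,W_n$ are the only ones. Order them so that $z_i=x(e_i\setminus\{a\})$ is nondecreasing. Draw $Q_a$. Then, for each $j\in[n]$, draw the other queries from their conditional distribution given $Q_a$ and $\theta=j$. By privacy, the $j$-th set of queries has the correct distribution for the request $j$.

Let $U_0$ consist of all these queries. Let $Z$ be the answer of $a$, and let $S_{ij}$ be the answers of the servers in $e_i\setminus\{a\}$ to the $j$-th set of queries. Then $H(Z\mid U_0)=x_a$ and $H(S_{ij}\mid U_0)\le z_i$. Moreover, $S_{ij}$ is a function of $(U_0,W_i)$, and $W_j$ is a function of $(U_0,Z,S_{1j},\dots,S_{nj})$.

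We construct $U_1,U_2,\dots$ so that the files are conditionally independent given each $U_k$. Given $U_k$ and the files, draw $C_1,\dots,C_n$ independently, where $C_i$ has the conditional distribution of $(Z,W_{>i})$ given $(U_k,W_i)$. Put $U_{k+1}=(U_k,C_1,\dots,C_n)$. The pairs $(W_i,C_i)$ are independent given $U_k$. Therefore the files are independent given $U_{k+1}$, and every function $f$ of $(U_k,W_i)$ satisfies
\begin{equation}\label{eq-copy}
H(f\mid U_{k+1})=H(f\mid U_k,C_i)=H(f\mid U_k,Z,W_{>i}).
\end{equation}

Let $\alpha_k=\sum_iH(W_i\mid U_k)$ and $\beta_k=\sum_{i<j}H(S_{ij}\mid U_k)$. By \eqref{eq-copy} and the chain rule,
\[
\alpha_{k+1}=H(W_1,\dots,W_n\mid U_k,Z)\ge\alpha_k-x_a ,
\]
so $\alpha_k\ge n-kx_a$. Next, for each fixed $j$,
\begin{align}
H(W_j\mid U_{k+1})+\sum_{i<j}H(S_{ij}\mid U_{k+1})
&\le H(W_j,S_{j-1,j},\dots,S_{1j}\mid U_k,Z,W_{>j})\label{eq-step1}\\
&\le z_j+\sum_{i<j}H(S_{ij}\mid U_k).\label{eq-step2}
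\end{align}
Here \eqref{eq-step1} follows from \eqref{eq-copy} and the chain rule, since $(U_k,W_{>i})$ determines $W_j$ and $S_{i+1,j},\dots,S_{j-1,j}$. Inequality \eqref{eq-step2} holds because $S_{1j},\dots,S_{jj}$ determine $W_j$ once $U_k,Z,W_{>j}$ are known.

Summing over $j$ gives $\alpha_{k+1}+\beta_{k+1}\le t+\beta_k$. The ordering of the $z_i$ gives $\beta_0\le\sum_i(n-i)z_i\le(n-1)t/2$. Summing over $0\le k<m$ and using $\beta_m\ge0$, we obtain $mn-\binom{m+1}2x_a\le mt+(n-1)t/2$, that is,
\[
(2m-t)\,n\le m(m+1)\,x_a+(2m-1)\,t .
\]
Take $m=\lfloor t\rfloor+1$. Then $2m-t\ge m$, and $(2m-t)(t+1)-m(m+1)=(m-t)(t-m+1)\ge0$. Hence $n\le(t+1)x_a+2t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-conv-linear}]
Let $x$ be the loads of a scheme. For a hub $a$ and $e\in E_a$, put
\[
d_e=\max\Big\{0,\ \frac1{x_a+2}-x(e\setminus\{a\})\Big\}.
\]
Since $\cH$ is linear, Lemma~\ref{lem-star} applies to the files of $E_a$ with $d_e>0$. It gives $\sum_{e\in E_a}d_e\le1$.

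Obtain $x'$ from $x+2c$ by adding $1$ at every hub, and adding $d_e$ at one server of $e\setminus\{a\}$ for each hub $a$ and $e\in E_a$. Then $x'_a\ge x_a+2$ for every hub. Hence $\sigma(x',e)\ge x'_a\,x'(e\setminus\{a\})\ge1$ for $e\in E_a$. For $e\in E_0$, we have $\sigma(x',e)\ge1$ by \eqref{eq-hubs}. Thus $\rho\le x'(V)\le x(V)+2\tau+2|V_1|\le x(V)+6\tau$.
\end{proof}

\section{Retrieval schemes for general hypergraphs}\label{sec-general}

This section proves our main result, which shows that Theorem~\ref{thm-conv-repair} is always tight up to an absolute constant.

\begin{theorem}\label{thm-main}
For every hypergraph and every finite field $\F$,
\[
\Lambda_\F\le D_\F\le\Lambda_\F+\sqrt{8\tau\Lambda_\F}+6\tau\le10\Lambda_\F .
\]
In particular, $D_\F=(1+o(1))\Lambda_\F$ along every sequence of hypergraphs with $\tau=o(D_\F)$.
\end{theorem}

We need three lemmas. The first handles the files of $E_0$. It is a special case of the achievability result of Jia and Jia~\cite{JJia}, and a short proof is included in Appendix~\ref{app}.

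\begin{lemma}\label{lem-poly}
Let $x\ge0$ satisfy $x(e\setminus\{v\})\ge1$ for all files $e$ of a family and all $v\in e$. For every $\varepsilon>0$, this family has an $\F$-linear PIR scheme of cost at most $x(V)+\varepsilon$.
\end{lemma}

The second is a coded caching identity in the spirit of~\cite{MAN,WSJTC}. Its indexing by coordinate shifts is familiar from array codes~\cite{TWB,YB}.

\begin{lemma}\label{lem-cache}
Let $I$ be a finite set, let $k\ge2$, and let $\Omega=\Z_k^I$, with unit vectors $\mathbf 1_f$ for $f\in I$. Let $R(p)$, $p\in\Omega$, be elements of a vector space, and let $\varphi_f$, $f\in I$, be linear maps from this space to $\F^L$. Define
\begin{equation}\label{eq-Y}
Y[R](p,j)=\sum_{f\in I}\varphi_f\big(R(p+j\mathbf 1_f)\big),\qquad p\in\Omega,\ j\in[k-1].
\end{equation}
For each $\theta\in I$, the array $Y[R]$ and the values $R(p)$ with $p_\theta=0$ determine $\varphi_\theta(R(p))$ for all $p\in\Omega$.
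\end{lemma}

\begin{proof}
Let $p_\theta=0$. Each term of \eqref{eq-Y} with $f\neq\theta$ is evaluated at a point with $\theta$-coordinate zero, so it is known. Subtracting these terms leaves $\varphi_\theta(R(p+j\mathbf 1_\theta))$. Every point with nonzero $\theta$-coordinate has the form $p+j\mathbf 1_\theta$.
\end{proof}

The third lemma is the main construction. Note that the load of a server in $V_0$ does not grow with the number of stars containing it.

\begin{lemma}\label{lem-merge}
Let $V=V_0\cup V_1$ be any partition. For $a\in V_1$, let $E_a$ be a family of files that meet $V_1$ exactly in $a$. Suppose that each $(a,E_a)$ has a repair scheme with loads at most $x$. Then, for every integer $s\ge1$, the family $I=\bigcup_{a}E_a$ has an $\F$-linear PIR scheme with loads at most
\[
x_a+s+1\quad(a\in V_1),\qquad\qquad(1+1/s)\,x_u\quad(u\in V_0).
\]
\end{lemma}

\begin{proof}
By repetition, the repair schemes may be given a common file length $L$. Pad the messages of each $u\in V_0$ with zeros to length $\ell_u=\lfloor x_uL\rfloor$. For $f\in E_a$, write $S_f=(S_{u,f})_{u\in V_0}$. All the $S_f$ lie in the same space $\bigoplus_{u\in V_0}\F^{\ell_u}$. Server $a$ stores all of $E_a$, so it can compute $S_f$ for $f\in E_a$. The other servers of $V_1$ store no file of $E_a$. Hence, if $Z_a$ is the fixed message of $a$, there are linear maps $\psi_f,\varphi_f$ with
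\begin{equation}\label{eq-decode}
W_f=\psi_f(Z_a)+\varphi_f(S_f)\qquad(f\in E_a).
\end{equation}

Let $k=s+1$ and $\Omega=\Z_k^I$. Partition $\Omega$ into the \emph{lines} $\{p+j(1,\dots,1):j\in\Z_k\}$. For every $\theta\in I$, each line has exactly one point with $p_\theta=0$. On each line choose $s$ \emph{data points}. A file $e$ of the new scheme consists of one block $W_e(p)\in\F^L$ for each data point $p$, so its length is $L'=s|\Omega|L/k$. At the remaining point of a line, define $W_e(p)$ so that the blocks on the line sum to zero. Let $Z_a(p)$ and $S_f(p)$ be the repair messages computed from the blocks at $p$. The scheme is as follows.

\begin{itemize}
\item[(a)] The user draws independent uniform coefficients $\lambda_f(p)\in\F$ for $f\in I$ and $p\in\Omega$. It forms $\lambda'$ from $\lambda$ by adding $1$ to $\lambda_\theta(p)$ at all points with $p_\theta\ne0$.
\item[(b)] Each $u\in V_0$ receives $\lambda'$ and returns $\sum_{f\in I}\lambda'_f(p)S_{u,f}(p)$ for all $p\in\Omega$.
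\item[(c)] Each $a\in V_1$ receives $\lambda$ and computes $R^a(p)=\sum_{f\in E_a}\lambda_f(p)S_f(p)$. It returns $Z_a(p)$ for all data points $p$. It also returns the array $Y[R^a]$ of \eqref{eq-Y}, formed with the maps $\varphi_f$ of \emph{all} $f\in I$.
\end{itemize}

\textbf{Rate:} A server $u\in V_0$ sends $|\Omega|\ell_u\le(k/s)x_uL'$ symbols. A server $a\in V_1$ sends at most $x_aL'+s|\Omega|L=(x_a+k)L'$ symbols.

\medskip
\textbf{Privacy:} For every $\theta$, each of $\lambda$ and $\lambda'$ is uniformly distributed, and no server sees both.

\medskip
\textbf{Reliability:} Put $R=\sum_{a\in V_1}R^a$. The answers in (b) give $R(p)$ when $p_\theta=0$, and $R(p)+S_\theta(p)$ when $p_\theta\ne0$. Adding the arrays in (c) gives $Y[R]$. By Lemma~\ref{lem-cache}, the user knows $\varphi_\theta(R(p))$ for all $p$. Whenever $p_\theta\ne0$ it can therefore compute
\[
\varphi_\theta(S_\theta(p))=\varphi_\theta\big(R(p)+S_\theta(p)\big)-\varphi_\theta(R(p)).
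\]
It also knows every $Z_a(p)$, because these messages sum to zero on each line. By \eqref{eq-decode} it obtains $W_\theta(p)$ whenever $p_\theta\ne0$. One block is missing on each line, and the zero sum determines it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
The first inequality is Theorem~\ref{thm-conv-repair}, and the last follows from $\tau\le\Lambda_\F$. For the middle one, let $x$ be feasible for $\Lambda_\F$ and let $M\le2\tau$ be the number of hubs. By \eqref{eq-hubs}, Lemma~\ref{lem-poly} applies to $E_0$ and $2c$, and gives a scheme of cost at most $2\tau+\varepsilon$. This suffices if $M=0$. Otherwise, apply Lemma~\ref{lem-merge} to the families $E_a$ with $s=\lceil\sqrt{x(V)/M}\,\rceil$. The resulting scheme has cost at most
\[
x(V)+x(V)/s+M(s+1)\le x(V)+2\sqrt{Mx(V)}+2M .
\]
Combine the two schemes by Observation~\ref{obs-basic}, and let $\varepsilon\to0$ and $x(V)\to\Lambda_\F$.
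\end{proof}

\section{Retrieval schemes for linear hypergraphs}\label{sec-linear}

When two servers share at most one file, a direct construction gives a smaller error term and matches Theorem~\ref{thm-conv-linear}. As in the star schemes of~\cite{SGT,SK}, a hub returns the sums over the classes of a coloring of its files. Here the colorings of all hubs are coupled through one random set of servers.

\begin{theorem}\label{thm-linear}
Every linear hypergraph, with arbitrary edge sizes, satisfies
\[
|D-\rho|\le6\tau\qquad\text{and}\qquad\rho/7\le D\le6\rho .
\]
In particular, $\mathscr{C}=(1+o(1))/\rho$ along every sequence of linear hypergraphs with $\tau=o(D)$.
\end{theorem}

\begin{proof}
In view of Theorem~\ref{thm-conv-linear} and the inequalities $\tau\le D$ and $\sqrt2\,\tau\le\rho$, it suffices to prove $D\le\rho+6\tau$. As before, $E_0$ costs at most $2\tau+\varepsilon$. We construct a scheme with $L=1$ for the other files.

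Let $x$ be optimal for $\rho$, and put $k_a=\lfloor x_a\rfloor+2$ for each hub $a$. Let $T$ contain each $u\in V_0$ independently with probability $\min\{1,x_u\}$. For $e\in E_a$ and $z=x(e\setminus\{a\})$, we have
\[
1\le\sigma(x,e)\le x_az+z^2/2\le(k_a-1)(\exp(z)-1).
\]
Consequently $\pi_e=\Pr(e\cap T\ne\emptyset)\ge1-\exp(-z)\ge1/k_a$.

\begin{itemize}
\item[(a)] The user draws $T$. Using independent coins, it declares each $e\in E_a$ that meets $T$ \emph{active} with probability $1/(k_a\pi_e)$. It assigns each active file to the first server of $e\cap T$ in a fixed order. Each $u\in T$ is asked for the sum of the files assigned to it.
\item[(b)] For $e\in E_a$, the user sets $\delta_e=0\in\Z_{k_a}$ if $e$ is active, and otherwise draws $\delta_e$ uniformly from $\Z_{k_a}\setminus\{0\}$. It then overwrites $\delta_\theta$, by $1$ if $\theta$ is active and by $0$ if not.
\item[(c)] For each hub $a$, the user draws a uniform $j_a\in\Z_{k_a}$ and sends the coloring $e\mapsto j_a+\delta_e$ of $E_a$. The hub returns the sum of each color class.
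\end{itemize}

\textbf{Rate:} A server $u\in V_0$ has load at most $x_u$, and a hub has load at most $x_a+2$. The cost is at most $\rho+4\tau$.

\medskip
\textbf{Privacy:} Step (a) does not involve $\theta$. Fix a hub $a$. The sets $e\setminus\{a\}$ with $e\in E_a$ are disjoint, so these files are active independently, each with probability $1/k_a$. Hence the $\delta_e$ with $e\in E_a\setminus\{\theta\}$ are independent and uniform. If $\theta\in E_a$, they are also independent of $(j_a,\delta_\theta)$, and $j_a+\delta_\theta$ is uniform. In every case $a$ receives a uniformly random coloring.

\medskip
\textbf{Reliability:} The union over all hubs of the classes of color $j_a$ differs from the set of active files exactly in $\theta$. Adding the sums of these classes and subtracting the answers in (a) gives $\pm W_\theta$.
\end{proof}

\begin{example}
Suppose the servers of a linear hypergraph form two groups, of sizes $M$ and $n$, with constant degree in each group. Suppose each file has one copy in the first group and $h$ copies in the second. Then
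\[
D=2\sqrt{Mn/h}+O(M),
\]
with an absolute implied constant. Indeed, $\tau\le M$, and the weights $y=\sqrt{n/(hM)}$ and $1/(hy)$ on the two groups give $\rho\le2\sqrt{Mn/h}$. Conversely, for a feasible $x$, the total weights $y,z$ of a file in the two groups satisfy $(y+z/2)z\ge1$. This condition is convex, so it also holds for the averages $\bar y,\bar z$ over all files. Thus $x(V)=M\bar y+(n/h)\bar z\ge M/\bar z+(n/h-M/2)\bar z$. It follows that $\rho\ge2\sqrt{Mn/h}-\sqrt2M$, a bound that is trivial if $n/h<M/2$. For the graph $K_{M,n}$, which has $h=1$, the bounds of~\cite{KMMTU} are $\sqrt{2Mn}-M/2\le D\le2M\sqrt n+M$.
\end{example}

\section{Retrieval schemes for uniform hypergraphs}\label{sec-uniform}

If two servers may share many files, new exponents appear. By Lemma~\ref{lem-merge} we only need to design repair schemes, so privacy plays no further role in the constructions.

\subsection{Full stars and complete multipartite hypergraphs}

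The \emph{full $r$-uniform star} consists of all $r$-subsets of $V$ containing a fixed server. The \emph{complete $r$-partite hypergraph} consists of all sets with one server from each of $r$ disjoint parts.

\begin{theorem}\label{thm-uniform}
Let $r\ge2$.
\begin{itemize}
\item[(i)] Every $r$-uniform hypergraph without repeated edges has $D\le12\,\tau^{1/r}N^{1-1/r}$.
\item[(ii)] For the complete $r$-partite hypergraph with parts of sizes $n_1\le\dots\le n_r$,
\[
\frac{\mu}{4r}\le D\le4r\mu,\qquad\text{where }\mu=\min\{n_2,(n_1\cdots n_r)^{1/r}\}.
\]
\item[(iii)] For fixed $r$, the full $r$-uniform star has $D=\Theta(N^{1-1/r})$.
\end{itemize}
\end{theorem}

\begin{lemma}\label{lem-product}
Let $\cF\subseteq E(a)$, and suppose the sets $e\setminus\{a\}$, $e\in\cF$, are distinct subsets of equal size of a set $B\not\ni a$. Let $k_u$, $u\in B$, be positive integers with $\prod_{u\in e\setminus\{a\}}k_u=y$ for all $e\in\cF$. Then $(a,\cF)$ has a repair scheme with loads at most $y$ at $a$, $1/k_u$ at $u\in B$, and $0$ elsewhere.
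\end{lemma}

\begin{proof}
Let $\Omega=\prod_{u\in B}\Z_{k_u}$. Index the symbols of $W_e$ by the $L=|\Omega|/y$ points of $\Omega$ that vanish on $e\setminus\{a\}$. For each $\omega\in\Omega$, server $a$ sends the sum $Z(\omega)$ of all symbols with index $\omega$.

Let $\omega$ index a symbol of $W_\theta$. Every other term $W_e(\omega)$ of $Z(\omega)$ is stored on some $u\in e\setminus\theta$, and then $\omega_u=0$. Assign the term to such a server. Each $u\in B\setminus\theta$ with $\omega_u=0$ sends the sum of the terms assigned to it, and subtraction gives $W_\theta(\omega)$. Server $u$ takes part for at most $L/k_u$ indices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-uniform}]
(i) Note that $2\tau\le N$. Put $\gamma=(2\tau)^{1/r}N^{1-1/r}\ge2\tau$ and $k=\lfloor(N/(2\tau))^{1/r}\rfloor\ge1$. Apply Lemma~\ref{lem-product} to each $E_a$ with $B=V_0$ and $k_u=k$. Then use Lemma~\ref{lem-merge} with $s=1$, and Lemma~\ref{lem-poly} for $E_0$. This gives
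\[
D\le2\tau(k^{r-1}+2)+2N/k+2\tau\le3\gamma+4\gamma+\gamma\le12\,\tau^{1/r}N^{1-1/r}.
\]

(ii) Now put $\gamma=(n_1\cdots n_r)^{1/r}$. Lemma~\ref{lem-poly}, with weight $1$ on the first two parts, gives $D\le2n_2$. If $\gamma<n_2$, take the first part as $V_1$ and use $k_i=\lfloor n_i/\gamma\rfloor\ge1$ on part $i\ge2$. Then $y=k_2\cdots k_r\le\gamma/n_1$. Lemmas~\ref{lem-product} and~\ref{lem-merge} with $s=1$ give
\[
D\le n_1(y+2)+2\sum_{i\ge2}n_i/k_i\le3\gamma+4(r-1)\gamma\le4r\gamma .
\]

Conversely, consider a scheme of cost $d\ge1$. We may assume $d\le n_2/(2r)$. For $i\ge2$, put $s_i=\lfloor n_i/(2rd)\rfloor\ge n_i/(4rd)$. The $s_i$ least loaded servers of part $i$ have total load at most $s_id/n_i\le1/(2r)$. Let $B$ be the union of these sets, and let $a$ be the least loaded server of the first part. Lemma~\ref{lem-dense} gives $d/n_1\ge x_a\ge\frac12s_2\cdots s_r$. Hence $\gamma^r\le2d(4rd)^{r-1}$, and $d\ge\gamma/(4r)$.

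(iii) The full star has $\tau=1$, so (i) gives the upper bound. It contains the complete $r$-partite hypergraph with $n_1=1$ and $n_2=\dots=n_r=\lfloor(N-1)/(r-1)\rfloor$, so (ii) gives the lower bound.
\end{proof}

The full $3$-uniform star has $\tau=1$, $\rho=O(\sqrt N)$ and $D=\Theta(N^{2/3})$. Thus Theorem~\ref{thm-linear} does not extend to all hypergraphs.

\subsection{Cones over graphs of large girth}

The \emph{cone} $\widehat G$ over a simple graph $G$ is the $3$-uniform system obtained by adding a server $a$ that holds a third copy of every file.

\begin{theorem}\label{thm-cone}
Let $g\ge1$. If $G$ has $n$ vertices and no cycle of length at most $2g$, then
\[
D(\widehat G)\le(2^{g+1}+5)\,n^{(g+1)/(2g+1)} .
\]
For $g\in\{1,2,3,5\}$, the exponent is best possible over this class of graphs.
\end{theorem}

\begin{proof}
Let $m=\lceil n^{1/(2g+1)}\rceil\ge2$. We first show that short fixed summaries of the servers nearly determine every file. We then deliver the required function of these summaries by Lemma~\ref{lem-cache}.

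Give each file one symbol $W_e(\chi)$ for each map $\chi:E(G)\to[m]$, and let $L$ be the number of these colorings. Orient the edges, and let $\epsilon(u,e)$ be $1$ if $u$ is the head of $e$ and $-1$ if it is the tail. The summary $R_u$ of a vertex $u$ consists of the $mL$ symbols
\[
R_u(\chi,i)=\sum_{e\ni u,\ \chi(e)=i}\epsilon(u,e)W_e(\chi),\qquad i\in[m].
\]
Write $R=(R_u)_u$. Let $b$ be the head of $\theta$. Let $B(\chi)$ be the set of vertices reachable from $b$ in $G-\theta$ by a path of length at most $g-1$ whose edges all have color $\chi(\theta)$. By the girth assumption, the tail of $\theta$ is not in $B(\chi)$. Define $\varphi_\theta(R)\in\F^L$ by
\[
\varphi_\theta(R)(\chi)=\sum_{u\in B(\chi)}R_u(\chi,\chi(\theta)).
\]
Edges inside $B(\chi)$ cancel in this sum. What remains is $W_\theta(\chi)$, together with signed symbols of the other edges $\{u,w\}$ of color $\chi(\theta)$ with $u\in B(\chi)$ and $w\notin B(\chi)$. Each such $w$ sends the sum of its terms as one \emph{correction} symbol.

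If $w$ sends a correction for $\chi$, then $G-\theta$ has a path of length exactly $g$ and color $\chi(\theta)$ from $b$ to $w$. There is at most one path of length $g$ between two given vertices. Hence $w$ sends a correction for at most $m^{-g}L$ colorings. The corrections and $\varphi_\theta(R)$ determine $W_\theta$.

Now put $k=m^{g+1}$, and take one block of length $L$ for each $p\in\Z_k^{E(G)}$. Server $a$ sends the array $Y[R]$ of \eqref{eq-Y}, which does not depend on $\theta$. A vertex $u$ sends $R_u(p)$ for the blocks with $p_\theta=0$, and its corrections for all blocks. By Lemma~\ref{lem-cache} this is a repair scheme. Its loads are at most $k-1$ at $a$ and $m/k+m^{-g}=2m^{-g}$ elsewhere. Lemma~\ref{lem-merge} with $V_1=\{a\}$ and $s=1$ gives $D(\widehat G)\le m^{g+1}+1+4nm^{-g}$, which implies the stated bound.

For the lower bound, suppose $G$ contains $t$ vertex-disjoint subgraphs with $\kappa$ edges each. In a scheme of cost less than $t/2$, one of them has total load less than $1/2$. By Lemma~\ref{lem-dense},
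\begin{equation}\label{eq-copies}
D(\widehat G)\ge\tfrac12\min\{t,\kappa\}.
\end{equation}
For $g\in\{1,2,3,5\}$ there are arbitrarily large graphs of girth greater than $2g$ with $v$ vertices and $\kappa=\Theta(v^{1+1/g})$ edges. These are balanced complete bipartite graphs, incidence graphs of projective planes, and the graphs of Benson~\cite{Benson}. Take $t=\kappa$ disjoint copies. Then $n=v\kappa$, and \eqref{eq-copies} gives $D(\widehat G)=\Omega(n^{(g+1)/(2g+1)})$.
\end{proof}

The \emph{codegree} of two servers is the number of files they share.

\begin{corollary}
For every prime power $q$, there are two $3$-uniform hypergraphs on $N=2q^2+1$ servers with the same distributions of degrees and of codegrees, whose capacities are $\Omega(N^{-3/5})$ and $O(N^{-2/3})$.
\end{corollary}

\begin{proof}
Take the cones over two $q$-regular graphs on $2q^2$ vertices. The first is the incidence graph of the points and non-vertical lines of $\F_q^2$. It has girth at least $6$, so Theorem~\ref{thm-cone} applies with $g=2$. The second consists of $q$ disjoint copies of $K_{q,q}$. For $s=\lfloor q^{2/3}\rfloor$ it contains $q\lfloor q/s\rfloor$ disjoint copies of $K_{s,s}$, so \eqref{eq-copies} gives $D=\Omega(q^{4/3})$.
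\end{proof}

\section{Concluding remarks and open questions}\label{sec-conclusion}

For linear schemes, privacy against all servers costs at most a constant factor more than meeting the repair condition of each star under a common budget. For linear hypergraphs, and for complete multipartite hypergraphs with a fixed number of parts, we determined the order of the capacity with no restriction on the scheme. The following questions remain.

\begin{enumerate}
\item[1)] Does Theorem~\ref{thm-main} hold for nonlinear schemes and nonlinear repair? Lemma~\ref{lem-merge} uses the linearity of the decoding maps to remove the random combinations.
\item[2)] Can $\Lambda_\F$ be approximated within a constant factor in polynomial time? We do not know this even for cones over graphs.
\item[3)] The file length in Lemma~\ref{lem-merge} is exponential in the number of files. Can the reduction be carried out with only a polynomial increase in length?
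\end{enumerate}

\appendix
\section{Proof of Lemma~\ref{lem-poly}}\label{app}

Fix a large $L$ and work over a sufficiently large extension of $\F$. A scheme that is linear over the extension is $\F$-linear. Choose disjoint sets $P_v$ of $\lceil x_vL\rceil$ field elements, and distinct elements $b_1,\dots,b_L$ outside their union $P$. For a file $e$, put
\[
P_e=\bigcup_{v\in e}P_v,\qquad t_e=\max_{v\in e}|P_v|,\qquad g_e(X)=\prod_{\alpha\in P\setminus P_e}(X-\alpha).
\]
The hypothesis gives $|P_e|\ge L+t_e$. For each $e$ and $i\in[L]$, the user independently draws a polynomial $f_{e,i}$ of degree less than $L+t_e$. It is uniform subject to the condition that, for $j\in[L]$, the product $g_e(b_j)f_{e,i}(b_j)$ is $1$ if $(e,i)=(\theta,j)$ and $0$ otherwise. Let
\[
\Phi(X)=\sum_{e}\sum_{i\in[L]}W_e(i)\,g_e(X)f_{e,i}(X).
\]

Server $v$ receives the values on $P_v$ of the polynomials $f_{e,i}$ with $v\in e$. These values are independent and uniform, since $|P_v|\le t_e$, so the scheme is private. The server returns the values of $\Phi$ on $P_v$. It can compute them because $g_e$ vanishes on $P_v$ when $v\notin e$. As $\deg\Phi<|P|$, the user interpolates $\Phi$ and reads off $W_\theta(j)=\Phi(b_j)$. The cost is at most $|P|/L\le x(V)+N/L$. \qed

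\end{document}
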